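# When Does a Wasserstein Barycenter of Time Series Forget the Sampling Times?

Claude

*Autonomous unpublished manuscript*

## Abstract

A population of irregularly sampled time series can be summarized by the Wasserstein barycenter of their Gaussian process posteriors. We ask how strongly the sampling times mark this summary. For Matérn priors, and all other priors of Sobolev type, we show that the relative entropy of the centered barycenter with respect to the prior is comparable to the logarithmic energy of the sampling intensity, cut off at a resolution set by the noise. The constants are uniform over sparse designs and noise levels. With exact measurements, the barycenter is therefore equivalent to the prior if and only if this energy is finite, although every posterior with an observation, and every barycenter of finitely many of them, is singular to it. For periodic series we find the exact smoothness threshold beyond which equivalence fails, and the leading correction to the barycenter's eigenvalues.

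## 1 Introduction

Time series in medicine and climate science are often recorded at a few times that differ between series. Bellot and van der Schaar [3] compare two populations of such series by replacing each series with its Gaussian process (GP) posterior and averaging the posteriors in Wasserstein space. The covariance operator $\Omega$ of this barycenter calibrates their test, and its trace is their measure of sparsity.

Under a fixed prior covariance $K$, the operator $\Omega$ depends on when the series were observed and not on the observed values. One would like to know how much of the sampling design survives the averaging. The basic form of this problem is to decide between

$$
\mathcal N(0,\Omega)\ \text{is equivalent to}\ \mathcal N(0,K)\qquad\text{and}\qquad \mathcal N(0,\Omega)\ \text{is singular to}\ \mathcal N(0,K). \tag{1}
$$

In the first case the centered barycenter has exactly the almost sure properties of the prior, and we say that it *forgets* the sampling times. In the second case a single draw reveals with certainty that conditioning took place.

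For the arithmetic mean of the posterior covariances the problem is easy. Even with exact measurements, it forgets unless some time is observed in almost every series. The barycenter solves a nonlinear operator equation and behaves quite differently. It can forget a design supported on a Cantor set, and it can fail to forget a design with a density.

We make three contributions:

- We determine the relative entropy of the barycenter, up to constants, for every Sobolev prior and every sparse design. This settles (1) by a criterion from potential theory.
- We deduce that $n$ independently sampled series with noise level $\sigma$ give an expected relative entropy of order $1+n^{-1}\log(1/\sigma)$.
- For periodic series with rotation-invariant designs of bounded size, we settle (1) for every monotone prior spectrum, and compute the leading eigenvalue correction in the Matérn case.

**Related work.** Wasserstein barycenters were introduced in [1], and studied for GPs in [11, 12]. Optimal transport between degenerate Gaussian measures is treated in [16]. Work on the regularity of barycenters has concentrated on injectivity of the covariance. This was conjectured in [12] and disproved in general in [17]. It is obtained in [13] under a condition that requires a common Cameron–Martin space. Injectivity is much weaker than equivalence to a given measure, and posteriors from exact measurements at different times have different Cameron–Martin spaces.

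The general tool for bounding the entropy of a barycenter is displacement convexity [1], which compares it with the average entropy of the inputs. Here that average has order $\log(1/\sigma)$ as $\sigma\to0$, whatever the design, so it cannot decide (1). Barycenters of GP posteriors also appear in distributed regression [10], where the questions concern contraction and coverage. We know of no earlier criterion for (1).

## 2 Preliminaries

Operators act on $L^2(T)$, with $T=[0,1]$ except in Section 4. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms, and $X[y]=\langle y,Xy\rangle$.

**Priors.** The prior is $\mathcal N(0,K)$, where $K$ has a continuous kernel. We assume:

**(P)** The reproducing kernel Hilbert space of the prior is the Sobolev space $H^s(T)$, with an equivalent norm, for some $s>1/2$.

The Matérn kernel of smoothness $\nu$ satisfies (P) with $s=\nu+1/2$. Stationarity is not required. Define $\varphi_u\in L^2(T)$ by $(K^{1/2}z)(u)=\langle z,\varphi_u\rangle$.

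**Sampling designs.** A series is observed on a random finite set $S\subset T$ of size $m=|S|$, with independent $\mathcal N(0,\sigma^2)$ errors. The *intensity* of the design is the measure $\mu(E)=\mathbb E|S\cap E|$. Sparsity means:

**(S)** $\mu$ is finite, and $\mathbb E\big[m^{2s}|S\cap E|\big]\le M\mu(E)$ for every Borel set $E$.

Every design with $m\le m_0$ satisfies (S) with $M=m_0^{2s}$, however dependent or clustered its times are. Poisson sampling with a finite atomless intensity also satisfies (S).

**Posteriors and their barycenter.** Let $\Phi c=\sum_{u\in S}c_u\varphi_u$. The posterior covariance is

$$
K_S=K^{1/2}Q_SK^{1/2},\qquad Q_S=I-\Phi(\sigma^2+\Phi^*\Phi)^{-1}\Phi^*. \tag{2}
$$

The barycenter covariance $\Omega$ minimizes $\mathbb E\,W_2^2(\mathcal N(0,\Sigma),\mathcal N(0,K_S))$ over covariance operators $\Sigma$. Equivalently, it minimizes

$$
\mathcal F(\Sigma)=\operatorname{Tr}\Sigma-2\,\mathbb E\|K_S^{1/2}\Sigma^{1/2}\|_1 . \tag{3}
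$$

A random covariance with integrable trace has a barycenter, which is unique if the covariance is injective with positive probability [13, Theorem 1]. Our $K_S$ is always injective, because no nonzero combination of Dirac masses lies in $L^2$. The empirical barycenter $\Omega_n$ of series observed on $S_1,\dots,S_n$ is the special case where $S$ is chosen uniformly from this list.

**Equivalence and relative entropy.** For a Hilbert–Schmidt operator $A$ with eigenvalues $\zeta_j$, counted with algebraic multiplicity, put $\det_2(I-A)=\prod_j(1-\zeta_j)e^{\zeta_j}$. This is continuous in $\|\cdot\|_2$, and $\sum|\zeta_j|^2\le\|A\|_2^2$ [14].

Let $\Sigma=K^{1/2}CK^{1/2}$ with $C\ge0$ bounded. By the Feldman–Hájek theorem [5], $\mathcal N(0,\Sigma)$ is equivalent to the prior if and only if $C$ is invertible and $\|I-C\|_2<\infty$. In that case its relative entropy is

$$
\mathrm{KL}(\Sigma\,\|\,K)=-\tfrac12\log{\det}_2C .
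$$

Otherwise the two measures are singular and $\mathrm{KL}(\Sigma\|K)=\infty$.

## 3 Relative entropy of the barycenter

### 3.1 The energy criterion

For $0\le\rho\le1$, the logarithmic energy of $\mu$ at resolution $\rho$ is

$$
\mathcal E_\rho(\mu)=\iint\log\frac{e}{\max(|u-v|,\rho)}\,d\mu(u)\,d\mu(v).
$$

**Theorem 1** *Assume (P) and (S). There is a constant $C_*$, depending only on $K$ and $M$, such that for all $0\le\sigma\le1$,*

$$
C_*^{-1}\,\mathcal E_\rho(\mu)\ \le\ \mathrm{KL}(\Omega\,\|\,K)\ \le\ C_*\,\mathcal E_\rho(\mu),\qquad \rho=\sigma^{2/(2s-1)}. \tag{4}
$$

*In particular, for $\sigma=0$ the centered barycenter is equivalent to the prior if $\mathcal E_0(\mu)<\infty$, and singular to it otherwise.*

Although $\Omega$ depends on the whole law of $S$, the criterion involves only its intensity. What matters is how often observations from two *different* series fall close together. For $\sigma=0$, the smoothness of the prior plays no part in the criterion either.

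For comparison, $\operatorname{Tr}(I-\mathbb EQ_S)\le\mathbb Em$. The arithmetic mean $\mathbb EK_S$ therefore gives a measure equivalent to the prior whenever $\mathbb EQ_S$ is injective. This fails only if $\sigma=0$ and some time belongs to $S$ almost surely.

### 3.2 Finite samples

**Corollary 1** *Assume (P).*

*(a) If $\sigma=0$ and $S_1,\dots,S_n$ are not all empty, then $\mathcal N(0,\Omega_n)$ is singular to the prior.*

*(b) Suppose each series is observed at $m_0\ge1$ times, all drawn independently from a fixed bounded density. Then, uniformly in $n\ge1$ and $0<\sigma\le1$,*

$$
\mathbb E\,\mathrm{KL}(\Omega_n\,\|\,K)\asymp1+\frac{\log(1/\sigma)}{n}.
$$

Thus a number of series of order $\log(1/\sigma)$ is necessary and sufficient to keep the expected entropy bounded. With the design of (b) and exact measurements, the empirical barycenters converge to the population barycenter in $W_2$ [13], yet each of them is singular to it.

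### 3.3 The transport map

The main obstacle to Theorem 1 is that the equation for $\Omega$ involves the resolvent of an unknown operator, which is not known in advance even to be injective. The next result removes this obstacle, including for designs of infinite energy.

**Theorem 2** *Assume (P) and (S). There is $a>0$, depending only on $K$ and $M$, such that for every $\sigma\ge0$ we have $\Omega=\Theta K\Theta$ for an operator $\Theta$ with $aI\le\Theta\le I$.*

So the optimal map from the prior to the centered barycenter is bi-Lipschitz. The ordered eigenvalues of $\Omega$, which calibrate the test of [3], lie between $a^2$ times those of $K$ and those of $K$. All proofs for this section are in Appendix A.

## 4 Smooth priors and exact constants

We now consider periodic series, such as yearly temperature cycles. Let $T=\mathbb R/\mathbb Z$ and $\sigma=0$. In place of (P), let the prior kernel be $\sum_{j\in\mathbb Z}\lambda_je^{2\pi ij(u-v)}$, where $\lambda_j=\lambda_{-j}>0$ is summable and non-increasing in $|j|$. Let the law of $S$ be rotation invariant, with $1\le m\le m_0$.

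The intensity is then uniform, so its energy is finite. By uniqueness, $\Omega$ commutes with rotations. We write $x_k=x_{-k}$ for its eigenvalue at frequency $k$. For $k\ge0$, the quantity

$$
N_k=\sum_{j\ge0}\min\Big(\frac{\lambda_j}{\lambda_k},\frac{\lambda_k}{\lambda_j}\Big)
$$

is an effective count of the frequencies whose prior variance is comparable to $\lambda_k$.

**Theorem 3** *In this setting, $\mathcal N(0,\Omega)$ is equivalent to the prior if and only if $\sum_kN_k^{-2}<\infty$.*

**Theorem 4** *In the same setting, suppose that $k^{2s}\lambda_k$ has a positive finite limit for some $s>1/2$. Then, as $k\to\infty$,*

$$
\frac{x_k}{\lambda_k}=1-\frac{\mathbb Em}{\pi k}\cot\frac{\pi}{4s}+o\Big(\frac1k\Big). \tag{5}
$$

The tail of the spectrum therefore counts the observations and ignores their arrangement. Independent uniform times and a randomly rotated grid give the same leading term. The relative variance reductions in (5) have an infinite sum, while those of $\mathbb EK_S$ sum to $\mathbb Em$. The proofs are in Appendix B.

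## 5 Examples

**Jittered visits.** Suppose each series is observed once, uniformly in a window of width $\delta$. Theorem 1 gives $\mathrm{KL}\asymp\log(e/\max(\delta,\rho))$, uniformly in $\delta$ and $\sigma$. In this respect a jitter of size $\delta$ acts like noise of size $\delta^{s-1/2}$.

**A baseline visit.** Suppose each series is observed at one uniform time, and with probability $p$ also at time $0$. Then $\mathrm{KL}\asymp1+p^2\log(1/\sigma)$. With exact measurements, any $p>0$ makes the barycenter singular to the prior.

**A density is neither necessary nor sufficient.** Take $\sigma=0$ and one observation per series. The Cantor distribution has finite energy, so it is forgotten. The density proportional to $u^{-1}\log^{-3/2}(e/u)$ is not, because $\mathcal E_0(\mu)\ge\int_0^1\mu([0,\ell])^2\,d\ell/\ell=\infty$.

**Very smooth priors.** For $\lambda_k=\exp(-|k|^\alpha)$, we have $N_k\asymp k^{1-\alpha}$ when $0<\alpha<1$, and $N_k$ is bounded when $\alpha\ge1$. By Theorem 3 the barycenter forgets exactly when $\alpha<1/2$. The periodized squared exponential prior forgets none of the designs of Section 4.

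## 6 Conclusions

For Sobolev priors, the logarithmic energy of the sampling intensity measures the mark that a sparse design leaves on the barycenter of the posteriors. For sufficiently smooth priors, even uniform sampling leaves a mark that can be detected with certainty.

These results concern a prior and noise level shared by all series, whereas [3] also fits hyperparameters to each series. They do not by themselves determine the level of a test based on $L^2$ norms. They do bear on likelihood comparisons: with exact measurements, any two designs of finite energy give equivalent centered barycenters, and each is singular to the barycenter of any design of infinite energy. We leave open the comparison of two designs that both have infinite energy.

## Appendix A: Theoretical results

We prove two lemmas, then Theorem 2, Theorem 1 and Corollary 1. Constants in $\lesssim$ and $\asymp$ depend only on $K$ and $M$. Between operators, these symbols refer to the order of quadratic forms. Put

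$$
\beta=\frac1{2s},\qquad B=(K^{1/2}\Omega K^{1/2})^{1/2},\qquad R_t=(B^2+t^2)^{-1},\qquad R_t^0=(K^2+t^2)^{-1},
$$

and $q_t(y)=t(K+t)^{-1}[y]$ for $t>0$.

### A.1 Point evaluations

Fix a continuous, even, positive definite function $g$ that vanishes outside $[-1,1]$ and has $g(0)=1$ and $\hat g(\eta)\asymp(1+|\eta|^{2s})^{-1}$. It can be built by tapering, as in [9]. Multiply the inverse Fourier transform of $(1+|\eta|^{2s})^{-1}$ by $\chi*\chi$, where $\chi$ is a smooth even bump on $[-\frac12,\frac12]$, and normalize. This convolves the transform with a nonnegative Schwartz function, which preserves its order.

**Lemma 1** *Let $\varphi=\sum c_u\varphi_u$ have at most $m$ terms, where $m\ge1$. With constants independent of $m$:*

*(a) $q_t(\varphi)\asymp t^{1-\beta}\sum_{u,v}c_uc_v\,g((u-v)/t^\beta)$ for $0<t\le1$;*

*(b) $q_{\Lambda t}(\varphi)\lesssim m\Lambda^{1-\beta}q_t(\varphi)$ for $t>0$ and $\Lambda\ge1$;*

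*(c) $q_t(\varphi)\lesssim m^{2s}\,t^2R_t^0[\varphi]$ for $t>0$.*

**Proof.** (a) Write $\|\cdot\|_K$ for the reproducing kernel norm. By duality,

$$
q_t(\varphi)=\sup_f\frac{(\sum c_uf(u))^2}{\|f\|_K^2+t^{-1}\|f\|_{L^2}^2}.
$$

There is an extension operator from $T$ to $\mathbb R$ that is bounded on both $L^2$ and $H^s$. By (P), the supremum is therefore comparable to the corresponding supremum over $H^s(\mathbb R)$. For $t\le1$ this gives

$$
q_t(\varphi)\asymp\int_{\mathbb R}\frac{|\sum c_ue^{iu\xi}|^2}{|\xi|^{2s}+1/t}\,d\xi . \tag{6}
$$

The substitution $\xi=\eta/t^\beta$ proves (a).

(b) Let $p(\eta)=\sum c_ue^{iu\eta/t^\beta}$. We use the shift argument of Borwein and Erdélyi [6]. The function $p$ lies in a translation-invariant space of dimension at most $m$. If $(p_j)$ is an orthonormal basis of this space in $L^2[0,1]$, then $\sum_j|p_j(\eta_0)|^2\le m$ at some $\eta_0\in[0,1]$. By Cauchy–Schwarz and translation,

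$$
\sup_{|\eta|\le1}|p(\eta)|^2\le m\int_{-2}^2|p|^2 .
$$

If $\Lambda t\le1$, then (6) gives $q_{\Lambda t}(\varphi)\asymp t^{1-\beta}\int|p|^2(|\eta|^{2s}+1/\Lambda)^{-1}d\eta$. The region $|\eta|\ge1$ contributes $\lesssim q_t(\varphi)$. The region $|\eta|\le1$ contributes $\lesssim m\Lambda^{1-\beta}q_t(\varphi)$, because $\int(|\eta|^{2s}+1/\Lambda)^{-1}d\eta\asymp\Lambda^{1-\beta}$. The case $\Lambda t>1$ follows, since $q_{t'}(\varphi)\asymp q_1(\varphi)$ for all $t'\ge1$.

(c) Considering $x\ge\Lambda$ and $0\le x\le\Lambda$ separately shows that

$$
\frac1{1+x}\le\frac{2/\Lambda}{1+x/\Lambda}+\frac{\Lambda}{1+x^2}.
$$

Hence $q_t(\varphi)\le(2/\Lambda)q_{\Lambda t}(\varphi)+\Lambda t^2R_t^0[\varphi]$. By (b), the first term is at most $q_t(\varphi)/2$ when $\Lambda$ is a large constant times $m^{2s}$. ∎

### A.2 The barycenter equation

Define the quadratic form

$$
r_t^S(y)=\min_c\big\{R_t[y-\Phi c]+\sigma^2t^{-2}|c|^2\big\}=R_t[y]-Y_t^S[R_ty],
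$$

where $Y_t^S=\Phi(\sigma^2t^{-2}+\Phi^*R_t\Phi)^{-1}\Phi^*$. The next lemma uses neither the Sobolev structure nor (S), so it also holds in the setting of Section 4.

**Lemma 2** *We have $\Omega\le K$. For every $h\in L^2(T)$,*

$$
\frac2\pi\,\mathbb E\int_0^\infty r_t^S(K^{1/2}h)\,dt\le\|h\|^2, \tag{7}
$$

*with equality on the closure of the range of $\Omega$.*

**Proof.** The first claim is a standard type of bound [4, 12], which we recover from the averaging step of [2]. Let $U_S$ be the partial isometry in the polar decomposition of $K_S^{1/2}\Omega^{1/2}$, and put $L=\mathbb E[K_S^{1/2}U_S]$. Then

$$
\mathcal F(\Omega)=\|\Omega^{1/2}-L\|_2^2-\|L\|_2^2,\qquad \mathcal F(LL^*)\le\|L\|_2^2-2\,\mathbb E\operatorname{Tr}(U_S^*K_S^{1/2}L)=-\|L\|_2^2 .
$$

Minimality forces $\Omega^{1/2}=L=L^*$. Thus $\|\Omega^{1/2}h\|\le\mathbb E\|K_S^{1/2}h\|\le\|K^{1/2}h\|$.

Next put $X=Q_S^{1/2}B^2Q_S^{1/2}$. Then

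$$
\|K_S^{1/2}\Omega^{1/2}\|_1=\operatorname{Tr}X^{1/2}=\frac1\pi\int_0^\infty\log\det(I+X/t^2)\,dt .
$$

The operator $Q_S^{1/2}(X+t^2)^{-1}Q_S^{1/2}$ has quadratic form $r_t^S$. For $\sigma>0$ this follows from the Woodbury identity, since the operator equals $(B^2+t^2+t^2\sigma^{-2}\Phi\Phi^*)^{-1}$. For $\sigma=0$ it follows by letting $\sigma\downarrow0$ with $B$ held fixed, since $\Phi$ is injective.

The determinant formula for a rank-one update now gives, for $\varepsilon>0$,

$$
0\le\mathcal F(\Omega+\varepsilon\,h\otimes h)-\mathcal F(\Omega)=\varepsilon\|h\|^2-\frac2\pi\,\mathbb E\int_0^\infty\log\big(1+\varepsilon\,r_t^S(K^{1/2}h)\big)\,dt .
$$

Dividing by $\varepsilon$ and using monotone convergence as $\varepsilon\downarrow0$ proves (7).

Finally, sum (7) over $h_j=\Omega^{1/2}e_j$, for an orthonormal basis $(e_j)$. The left sides sum to $\mathbb E\operatorname{Tr}X^{1/2}$, and the right sides sum to $\operatorname{Tr}\Omega$. These agree, because $z\mapsto\mathcal F(z^2\Omega)$ is minimal at $z=1$. So equality holds at each $h_j$. The difference of the two sides of (7) is a bounded nonnegative quadratic form, so it vanishes on the closed span of the $h_j$. ∎

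In particular $B^2\le K^2$, and therefore $B\le K$ and $R_t\ge R_t^0$.

### A.3 The transport map

**Theorem 2** *$\Omega=\Theta K\Theta$ with $aI\le\Theta\le I$, where $a=a(K,M)>0$.*

**Proof.** We first show that $B\ge aK$. Fix $\varepsilon>0$, and let $a_\varepsilon$ be the largest number in $(0,1]$ such that $B+\varepsilon\ge a_\varepsilon K$. For $t\ge\varepsilon$,

$$
t^2R_t\le3t(B+2t)^{-1}\le3t(a_\varepsilon K+t)^{-1}.
$$

By Lemma 1(b) and (c), every $\varphi$ in the range of $\Phi$ satisfies

$$
R_t[\varphi]\le3t^{-2}q_{t/a_\varepsilon}(\varphi)\lesssim m^{2s+1}a_\varepsilon^{\beta-1}R_t^0[\varphi]. \tag{8}
$$

By (S) and Jensen's inequality, $\mathbb Em\le M^\beta$. So the event $\{m\le2M^\beta\}$ has probability at least $1/2$. On this event, let $\varphi=\Phi c$ attain the minimum defining $r_t^S(y)$. Since $R_t^0\le R_t$,

$$
R_t[y]\le2r_t^S(y)+2R_t[\varphi],\qquad R_t^0[\varphi]\le2R_t^0[y]+2r_t^S(y).
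$$

Combining these with (8) and taking expectations gives

$$
R_t[y]\lesssim a_\varepsilon^{\beta-1}\big(R_t^0[y]+\mathbb E\,r_t^S(y)\big),\qquad t\ge\varepsilon .
$$

Take $y=K^{1/2}h$ and integrate over $t\ge\varepsilon$. On the left, $\int_\varepsilon^\infty R_t\,dt\ge(B+\varepsilon)^{-1}$. On the right, use $\int_0^\infty R_t^0[y]\,dt=\frac\pi2\|h\|^2$ and (7). For some $C_0=C_0(K,M)$ we obtain

$$
K^{1/2}(B+\varepsilon)^{-1}K^{1/2}\le C_0a_\varepsilon^{\beta-1},\qquad\text{that is,}\qquad B+\varepsilon\ge C_0^{-1}a_\varepsilon^{1-\beta}K .
$$

By maximality, either $a_\varepsilon=1$ or $a_\varepsilon\ge C_0^{-1}a_\varepsilon^{1-\beta}$. So $a_\varepsilon\ge a:=\min(1,C_0^{-2s})$. Letting $\varepsilon\to0$ gives

$$
aK\le B\le K. \tag{9}
$$

By Douglas's factorization lemma, $B^{1/2}=K^{1/2}\Gamma$ for a bounded operator $\Gamma$. Put $\Theta=\Gamma\Gamma^*$. Then $B=K^{1/2}\Theta K^{1/2}$, so (9) gives $aI\le\Theta\le I$. Squaring $B$ and cancelling the outer factors $K^{1/2}$ gives $\Omega=\Theta K\Theta$. ∎

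### A.4 The energy estimate

**Theorem 1** *$\mathrm{KL}(\Omega\|K)\asymp\mathcal E_\rho(\mu)$ for $0\le\sigma\le1$, where $\rho=\sigma^{2/(2s-1)}$.*

**Proof.** The operator $\Gamma$ above is injective and satisfies $\Gamma\Gamma^*\ge aI$, so it is invertible. Hence $W=I-\Gamma^*\Gamma$ satisfies $0\le W\le(1-a)I$.

Since $\Omega$ is injective, (7) is always an equality. Apply it to $h=\Gamma z$, for which $K^{1/2}h=B^{1/2}z$. With $Y_t=\mathbb EY_t^S$, this gives the identity of quadratic forms

$$
W=\frac2\pi\int_0^\infty B^{1/2}R_tY_tR_tB^{1/2}\,dt . \tag{10}
$$

We will also use

$$
P(\ell)=(\mu\otimes\mu)\{|u-v|\le\ell\},\qquad \omega(\ell)=\min\big(1,(\ell/\rho)^{2s-1}\big),
$$

with $\omega=1$ if $\rho=0$. By Fubini's theorem,

$$
\mathcal E_\rho(\mu)=P(1)+\int_\rho^1P(\ell)\,\frac{d\ell}\ell . \tag{11}
$$

*Step 1: reduction to a Hilbert–Schmidt norm.* Since $B^2\le K^2$, there is a contraction $J$ with $B=KJ=J^*K$. It is injective because $B$ is, and $\Omega=K^{1/2}JJ^*K^{1/2}$. Put $A=I-J$.

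From $KJ=K^{1/2}\Gamma B^{1/2}$ we get $K^{1/2}J=\Gamma B^{1/2}$. Multiplying by $\Gamma^*$ gives $B^{1/2}A=WB^{1/2}$. So in an orthonormal eigenbasis $(f_j)$ of $B$, with eigenvalues $b_j>0$,

$$
A_{ij}=\sqrt{b_j/b_i}\;W_{ij}. \tag{12}
$$

In particular $W_{ij}^2=A_{ij}A_{ji}$, and so $\|W\|_2\le\|A\|_2$. We claim that

$$
\tfrac12\|A\|_2^2\le\mathrm{KL}(\Omega\|K)\le\tfrac12(1+a^{-1})\|A\|_2^2 . \tag{13}
$$

Suppose first that $\|A\|_2<\infty$. Then $J$ is invertible by the Fredholm alternative, and $I-JJ^*$ is Hilbert–Schmidt. Moreover,

$$
-\tfrac12\log{\det}_2(JJ^*)=\tfrac12\|A\|_2^2-\log|{\det}_2J| .
$$

This is the linear case of the change-of-variables identity used in [8, 15]. It is immediate when $A$ has finite rank, and extends by continuity.

Since $B^{1/2}A=WB^{1/2}$ and $B$ is injective, each eigenvalue $\zeta$ of $A$ is an eigenvalue of $W$. It thus lies in $[0,1-a]$, where $0\le-\zeta-\log(1-\zeta)\le\zeta^2/(2a)$. Summing over the eigenvalues proves (13) in this case.

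It remains to show that finite entropy forces $\|A\|_2<\infty$. If the entropy is finite, then $JJ^*$ is invertible, hence so is $J$, and $I-JJ^*$ is Hilbert–Schmidt. We have

$$
K(I-JJ^*)K=K^2-B^2=K^2A+KAB,
$$

and so $KA+AB=(I-JJ^*)(J^*)^{-1}B$. If $Ke_i=\lambda_ie_i$ is an orthonormal eigenbasis of $K$, then

$$
\langle e_i,Af_j\rangle=\frac{b_j}{\lambda_i+b_j}\big\langle e_i,(I-JJ^*)(J^*)^{-1}f_j\big\rangle .
$$

These entries are square summable, which completes the proof of (13).

*Step 2: the upper bound.* Put

$$
Z_t=(t(B+t))^{-1/2}\,Y_t\,(t(B+t))^{-1/2},\qquad \kappa(x)=\frac{\sqrt{1+x}}{1+x^2}.
$$

By (10) and (12),

$$
A_{ij}=\frac2\pi\int_0^\infty\kappa(b_i/t)\,\frac{b_j}t\,\kappa(b_j/t)\,(Z_t)_{ij}\,\frac{dt}t .
$$

The function $\kappa$ is bounded, and $\int_0^\infty x^2\kappa(x)^2\,dx/x<\infty$. Use Cauchy–Schwarz for $t\le1$ and Minkowski's inequality for $t\ge1$. This gives

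$$
\|A\|_2^2\lesssim\int_0^1\|Z_t\|_2^2\,\frac{dt}t+\sup_{t\ge1}\|Z_t\|_2^2 . \tag{14}
$$

For $t\ge1$ we have $(t(B+t))^{-1}\lesssim R_t$. Also $R_t^{1/2}Y_t^SR_t^{1/2}$ is a positive contraction of rank at most $m$. Hence $\|Z_t\|_2\le\operatorname{Tr}Z_t\lesssim\mathbb Em=P(1)^{1/2}$.

Now fix $t\le1$, and put $\ell=t^\beta$ and $\theta=\sigma^2t^{\beta-1}=(\rho/\ell)^{2s-1}$. Let $(\psi_u)_{u\in T}$ be the kernel functions in the reproducing kernel Hilbert space of $g((u-v)/\ell)$ on $T$. By (9) and Lemma 1(a), the assignment

$$
D\psi_u=t^{(\beta-1)/2}\big(t(B+t)^{-1}\big)^{1/2}\varphi_u
$$

extends to a linear operator with $\|D\|\lesssim1$. It does not depend on $S$.

Let $\Psi c=\sum_{u\in S}c_u\psi_u$ and $G=\Psi^*\Psi$. Then

$$
Z_t=D\;\mathbb E\big[\Psi(\theta+t^{1+\beta}\Phi^*R_t\Phi)^{-1}\Psi^*\big]\,D^* .
$$

By $R_t\ge R_t^0$ and Lemma 1(a) and (c), $t^{1+\beta}\Phi^*R_t\Phi\gtrsim m^{-2s}G$ for nonempty $S$. Therefore

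$$
0\le Z_t\lesssim D\,\mathbb E[m^{2s}\Pi_S]\,D^*,\qquad \Pi_S=\Psi(\theta+G)^{-1}\Psi^* .
$$

Let primes denote an independent copy of the design. Let $n_\ell$ count the pairs $(u,v)\in S\times S'$ with $|u-v|\le\ell$. We have

$$
\operatorname{Tr}(\Pi_S\Pi_{S'})=\big\|(\theta+G)^{-1/2}\Psi^*\Psi'(\theta+G')^{-1/2}\big\|_2^2 .
$$

The matrix $\Psi^*\Psi'$ has at most $n_\ell$ nonzero entries, each of modulus at most one. So the matrix inside the norm is a contraction of rank at most $n_\ell$. When $\theta>0$, its squared Hilbert–Schmidt norm is also at most $\theta^{-2}n_\ell$. Thus $\operatorname{Tr}(\Pi_S\Pi_{S'})\le\omega(\ell)^2n_\ell$.

The Hilbert–Schmidt norm is monotone on positive operators, so (S) gives

$$
\|Z_t\|_2^2\lesssim\omega(\ell)^2\,\mathbb E\big[(mm')^{2s}n_\ell\big]\le M^2\omega(\ell)^2P(\ell).
$$

Insert this in (14), and note that $\int_0^\rho\omega^2P\,d\ell/\ell\le P(1)/(4s-2)$. By (11), $\|A\|_2^2\lesssim\mathcal E_\rho(\mu)$.

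*Step 3: the lower bound.* Put $\tilde q_t(y)=t(B+t)^{-1}[y]$. By (9), $\tilde q_t\asymp q_t$. Hence $\tilde q_t(\varphi_u)\lesssim t^{1-\beta}$ for all $t>0$, and $\tilde q_t(\varphi_u)\asymp t^{1-\beta}$ for $t\le1$. From now on let $t\le1$.

We have

$$
Y_t^S[z]=\max_c\big\{2\langle z,\Phi c\rangle-\sigma^2t^{-2}|c|^2-R_t[\Phi c]\big\}.
$$

Restrict $c$ to a single point $u\in S$, and use $t^2R_t[\varphi_u]\le2\tilde q_t(\varphi_u)$. This gives

$$
Y_t^S\gtrsim t^{1+\beta}\omega(t^\beta)\,\varphi_u\otimes\varphi_u .
$$

Average over $u\in S$ and take expectations. The resulting measure on $T$ is $\tilde\mu(E)=\mathbb E[|S\cap E|/m]$, with $0/0=0$. By Cauchy–Schwarz and (S), $\mu(E)^2\le\tilde\mu(E)\,M\mu(E)$, so $\tilde\mu\ge\mu/M$. Then (10) yields

$$
W\gtrsim\int_0^1\omega(t^\beta)\int_Tp_{u,t}\otimes p_{u,t}\,d\mu(u)\,\frac{dt}t,\qquad p_{u,t}=t^{1+\beta/2}B^{1/2}R_t\varphi_u . \tag{15}
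$$

We claim that $\|p_{u,t}\|\gtrsim1$. For each $\Lambda\ge1$ there is $C_\Lambda$ such that, for all $x\ge0$,

$$
\frac1{1+x}\le\frac2{1+\Lambda x}+\frac{2/\Lambda}{1+x/\Lambda}+\frac{C_\Lambda\,x}{(1+x^2)^2}.
$$

The three terms cover $x\le1/\Lambda$, $x\ge\Lambda$ and the remaining interval, respectively. Applying this to $B/t$ gives

$$
t^{1-\beta}\lesssim\tilde q_t(\varphi_u)\le2\tilde q_{t/\Lambda}(\varphi_u)+\frac2\Lambda\,\tilde q_{\Lambda t}(\varphi_u)+C_\Lambda t^{1-\beta}\|p_{u,t}\|^2 .
$$

The first two terms on the right are $\lesssim(\Lambda^{\beta-1}+\Lambda^{-\beta})t^{1-\beta}$. Taking $\Lambda$ to be a large constant proves the claim.

Let $t/2\le t'\le t$. Since $R_{t'}\ge R_t$ and both are functions of $B$,

$$
\langle p_{u,t},p_{u,t'}\rangle\ge\tfrac14\|p_{u,t}\|^2\gtrsim1 .
$$

The bound $x/(1+x^2)^2\lesssim1/(1+x)$ and Lemma 1(a) also give

$$
\|p_{u,t}\|\lesssim1,\qquad \|p_{u,t'}-p_{v,t'}\|^2\lesssim1-g\big((u-v)/t'^{\,\beta}\big).
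$$

By continuity of $g$, there is therefore a constant $\eta\in(0,1)$ such that $\langle p_{u,t},p_{v,t'}\rangle\gtrsim1$ whenever $|u-v|\le\eta t^\beta$.

The squared Hilbert–Schmidt norm of the right side of (15) is an integral of the nonnegative terms $\omega(t^\beta)\omega(t'^{\,\beta})\langle p_{u,t},p_{v,t'}\rangle^2$. Keep only the terms just estimated, for which $\omega(t'^{\,\beta})\ge\omega(t^\beta)/2$. This gives

$$
\|W\|_2^2\gtrsim\int_0^1\omega(\ell)^2P(\eta\ell)\,\frac{d\ell}\ell . \tag{16}
$$

To remove $\eta$, split the line into half-open intervals of length $\eta\ell$, with $\mu$-masses $\mu_i$. Then

$$
P(\ell)\le\sum_{|i-j|\le1+1/\eta}\mu_i\mu_j\le(3+2/\eta)\sum_i\mu_i^2\le(3+2/\eta)P(\eta\ell).
$$

The same inequality, with $\eta/2$ in place of $\eta$, shows that $\ell\in[\frac12,1]$ contributes $\gtrsim P(1)$ to (16). By (11), $\|W\|_2^2\gtrsim\mathcal E_\rho(\mu)$.

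We have shown $\mathcal E_\rho(\mu)\lesssim\|W\|_2^2\le\|A\|_2^2\lesssim\mathcal E_\rho(\mu)$. Together with (13), this proves the theorem. ∎

**Proof of Corollary 1.** The empirical design has bounded size and intensity $\mu_n=n^{-1}\sum_i\sum_{u\in S_i}\delta_u$. In (a), $\mu_n$ has an atom, so $\mathcal E_0(\mu_n)=\infty$.

In (b), assumption (S) holds with $M=m_0^{2s}$ for every realization. Pairing each observation with itself contributes $(m_0/n)\log(e/\rho)$ to $\mathcal E_\rho(\mu_n)$. The other pairs contribute a nonnegative amount with bounded expectation, because the density is bounded. Finally $\mathcal E_\rho(\mu_n)\ge m_0^2$. Apply (4) and take expectations. ∎

## Appendix B: Periodic series

We complexify and work in the Fourier basis $(e_j)$. Constants may now depend on $(\lambda_j)$ and $m_0$. The eigenvalues of $B$ are $b_j=\sqrt{\lambda_jx_j}\le\lambda_j$. Put

$$
\hat c(j)=\sum_{u\in S}c_ue^{-2\pi iju},\qquad w_j=\frac{\lambda_j}{b_j^2+t^2}\ \ge\ w_j^0=\frac{\lambda_j}{\lambda_j^2+t^2}.
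$$

Fix $k\ge0$, and abbreviate $r_t^S(K^{1/2}e_k)$ to $r_t$. Then

$$
r_t=\min_c\sum_jw_j|\delta_{jk}-\hat c(j)|^2=w_k\big(1-\tau_k(t)\big),\qquad \tau_k(t)=\max_{c\ne0}\frac{w_k|\hat c(k)|^2}{\sum_jw_j|\hat c(j)|^2}.
$$

Lemma 2 says that $\frac2\pi\mathbb E\int_0^\infty r_t\,dt\le1$, with equality if $x_k>0$. In that case the substitution $t=b_kv$ gives

$$
1-\sqrt{x_k/\lambda_k}=\frac2\pi\int_0^\infty\frac{\mathbb E\,\tau_k(b_kv)}{1+v^2}\,dv . \tag{17}
$$

**Lemma 3** *There is $C_1=C_1(m_0)$ such that, for all $S$, $c$, $k$ and $t$,*

$$
\sum_jw_j^0|\hat c(j)|^2\ge\frac{N_k}{C_1}\,w_k^0|\hat c(k)|^2 . \tag{18}
$$

*If $N_k\to\infty$, then every $x_k$ is positive and $0\le1-x_k/\lambda_k\lesssim1/N_k$.*

**Proof.** We average a recurrence over step sizes, an idea used in [7]. Let $E$ be a finite interval of integers containing $k$. It has $L\ge(|E|-1)/2$ points on one side of $k$, say the right.

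For each $d\ge1$, the sequence $n\mapsto\hat c(k+nd)$ satisfies a linear recurrence whose monic characteristic polynomial has $m$ roots, all of modulus one. Its constant coefficient has modulus one, and its coefficients have total modulus at most $2^m$. Hence

$$
|\hat c(k)|^2\le4^m\sum_{n=1}^m|\hat c(k+nd)|^2 .
$$

Sum over $1\le d\le L/m$, where each index occurs at most $m$ times. Add the trivial bound $|\hat c(k)|^2\le\sum_E|\hat c(j)|^2$. Since $1+\lfloor L/m\rfloor\ge|E|/(2m)$, we obtain

$$
|E|\,|\hat c(k)|^2\le C_1\sum_{j\in E}|\hat c(j)|^2 .
$$

Now $w_j^0/w_k^0\ge\min(\lambda_j/\lambda_k,\lambda_k/\lambda_j)$. For $0<z<1$, the indices $j\ge0$ at which this minimum exceeds $z$ form a finite interval containing $k$. Applying the last display to these intervals and integrating over $z$ proves (18).

Suppose $\gamma=N_k/C_1-1>0$. By (18), $\sum_{j\ne k}w_j|\hat c(j)|^2\ge\gamma w_k^0|\hat c(k)|^2$. So

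$$
r_t\ge\Big(\frac1{w_k}+\frac1{\gamma w_k^0}\Big)^{-1}=\frac{\lambda_k}{b_k^2+\lambda_k^2/\gamma+(1+1/\gamma)t^2}.
$$

Integrating and using Lemma 2 gives $\lambda_k^2\le(1+1/\gamma)(b_k^2+\lambda_k^2/\gamma)$. Hence $x_k/\lambda_k=b_k^2/\lambda_k^2\ge1-2/\gamma$, which proves the stated bound.

It remains to exclude $x_k=0$. In that case $w_k=\lambda_k/t^2$. Fix $S$. Its Vandermonde matrix is invertible and has nodes of modulus one. So there is $\delta>0$ with $\sum_{j=n}^{n+m-1}|\hat c(j)|^2\ge\delta|\hat c(k)|^2$ for all $n$ and $c$.

Infinitely many $n$ satisfy $\lambda_{n+m}\ge\lambda_n/2$, since otherwise $(N_j)$ would be bounded. Choose an infinite set $\mathcal I$ of such $n>k$, spaced at least $m$ apart, with $\delta\sum_{\mathcal I}\lambda_n\le\lambda_k$. Treating $|\hat c(k)|\le\frac12$ and $|\hat c(k)|>\frac12$ separately gives

$$
r_t\ge\frac14\min\Big(\frac{\lambda_k}{t^2},\ \frac\delta2\sum_{n\in\mathcal I}\frac{\lambda_n}{\lambda_n^2+t^2}\Big)=\frac\delta8\sum_{n\in\mathcal I}\frac{\lambda_n}{\lambda_n^2+t^2}.
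$$

Each summand has integral $\pi/2$. So $\int r_t\,dt=\infty$ for every $S$, contradicting Lemma 2. ∎

**Theorem 3** *Equivalence holds if and only if $\sum N_k^{-2}<\infty$.*

**Proof.** By Feldman–Hájek, equivalence means that all $x_k>0$ and $\sum(1-x_k/\lambda_k)^2<\infty$. Lemma 3 therefore gives sufficiency.

Conversely, equivalence implies $b_j\asymp\lambda_j$. For $b_k\le t\le2b_k$ we then have $w_k\asymp1/\lambda_k$ and

$$
\sum_jw_j\lesssim\sum_j\frac{\lambda_j}{\lambda_j^2+\lambda_k^2}\le\frac{2N_k}{\lambda_k}.
$$

Taking $c$ supported at one point gives $\tau_k(t)\gtrsim1/N_k$ for these $t$. By (17), $1-x_k/\lambda_k\gtrsim1/N_k$, and so $\sum N_k^{-2}<\infty$. ∎

**Theorem 4** *If $k^{2s}\lambda_k$ has a positive finite limit, then $k(1-x_k/\lambda_k)\to\pi^{-1}\cot(\pi/4s)\,\mathbb Em$.*

**Proof.** Here $N_k\gtrsim k$. By Lemma 3, $b_j\asymp\lambda_j$ and $b_j/\lambda_j\to1$. In particular $w_k\asymp w_k^0$, so (18) shows that $k\tau_k(t)$ is bounded uniformly in $k$, $t$ and $S$.

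Fix $S$ and $v>0$, and take $t=b_kv$. The step functions $z\mapsto w_{\lfloor kz\rfloor}/w_k$ converge for $z\neq0$ to

$$
h_v(z)=\frac{(1+v^2)|z|^{2s}}{1+v^2|z|^{4s}} .
$$

They are bounded by a multiple of $\min(1,|z|^{-2s})$, depending on $v$, so they also converge in $L^1(\mathbb R)$. It follows that

$$
\Big(\frac1{kw_k}\sum_jw_je^{2\pi ij(u-u')}\Big)_{u,u'\in S}\longrightarrow\Big(\int h_v\Big)I .
$$

For the off-diagonal entries, approximate $h_v$ in $L^1$ by a finite combination of indicators of bounded intervals. Each indicator contributes a geometric sum of size $O(1/k)$.

The vector $(e^{2\pi iku})_{u\in S}$ has squared norm $m$. Hence $k\tau_k(b_kv)\to m/\int h_v$. With $\beta=1/(2s)$, two beta integrals give

$$
\int_{\mathbb R}h_v=\frac{1+v^2}{v^{1+\beta}}\cdot\frac{\pi\beta}{\cos(\pi\beta/2)},\qquad \int_0^\infty\frac{v^{1+\beta}}{(1+v^2)^2}\,dv=\frac{\pi\beta}{4\sin(\pi\beta/2)} .
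$$

Dominated convergence in (17) now yields

$$
k\Big(1-\sqrt{x_k/\lambda_k}\Big)\longrightarrow\frac{\mathbb Em}{2\pi}\cot\frac{\pi\beta}2 .
$$

Multiplying by $1+\sqrt{x_k/\lambda_k}$, which tends to $2$, proves (5). ∎
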